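\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}
\usepackage{theorem}
\theorembodyfont{\rmfamily}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\mean}[1]{\left\langle #1\right\rangle}

\begin{document}

\title{Linear IID Aggregation for Atomic Clocks of Arbitrary Order:
Asymptotics of the Least Sampling Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}


\IEEEtitleabstractindextext{%
\begin{abstract}
We study how many readings of an atomic clock are needed to produce one term of an independent and identically distributed (IID) Gaussian sequence by linear aggregation.
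The clock follows the standard integrated Wiener model of order $n$, and the weights must work for all initial values and all noise variances.
Ishizaki et al.\ proved that one weight set applied to non-overlapping blocks needs $n$ sampling intervals per term.
We allow any finite number of weight sets of any finite length, and obtain three results.
First, the threshold $n$ persists if there is only one weight set, or if the output variance must be proportional to the $n$th order Allan variance.
Second, without these restrictions, the infimum of the number of sampling intervals per term is
$n/2+(\log n)^2/(2\pi^2)+O(\log n\log\log n)$ as $n\to\infty$.
Third, this infimum is exactly $1$, $2$ and $\pi/\arccos(1/3)$ for clocks of order one, two and three.
\end{abstract}
}

\maketitle

\section{Introduction}

Time scales, satellite navigation and network synchronization all depend on statistical descriptions of atomic clocks.
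In the standard description, the clock reading deviation is a polynomial trend plus a sum of integrated Wiener processes \cite{zucca}.
The number $n$ of these processes is the order of the clock.
Their variances are unknown and have to be inferred from the readings.

The readings are not stationary, so they are filtered before any average is taken.
Differences of sufficiently high order are stationary, and this fact underlies structure functions \cite{lindsey}, generalized autocovariances \cite{greenhall}, and the filter description of the Allan and Hadamard variances \cite{makdissi}.
Recent identification methods also work with filtered readings \cite{dunik}.
Such data are in general correlated, in a way that depends on the unknown variances.
An independent and identically distributed (IID) Gaussian output avoids this difficulty, because its sum of squares has an exact scaled chi-square law.

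Ishizaki, Ichimura, Kawaguchi, Yano and Hanado \cite[Theorem~1]{ishizaki} determined when such an output can be obtained by applying one weight set to consecutive blocks of $N$ sampling intervals.
This is possible if and only if $N\geq n$, and for $N=n$ the weights are those of the $n$th order difference, up to a factor.
Each IID term then costs $n$ sampling intervals.
We ask for the corresponding threshold when $k$ terms are to be produced every $N$ intervals, by weights that depend on neither the initial values nor the noise variances.
We denote the infimum of $N/k$ by $\nu_n$, so that the result of \cite{ishizaki} gives $\nu_n\leq n$.

Our first contribution, Theorem~\ref{thm:rigid}, identifies two situations in which the cost $n$ cannot be reduced.
For one weight set, the threshold and the uniqueness in \cite{ishizaki} extend to overlapping windows of arbitrary finite length.
For several weight sets, the threshold persists if the output variance is required to be proportional to the $n$th order Allan variance.

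Our second and main contribution, Theorem~\ref{thm:main}, shows that the unrestricted threshold is only about half as large:
\[
\nu_n=\frac n2+\frac{(\log n)^2}{2\pi^2}+O(\log n\log\log n),\qquad n\to\infty.
\]
Thus a long record of a high-order clock yields almost twice as many exactly IID terms as the non-overlapping differences provide.
Both the leading term and the correction are established by matching upper and lower bounds.

Algebraically, the problem is to find a large subspace on which $n-1$ commuting Hermitian matrices compress to scalars.
Such subspaces are studied in quantum error correction, where the convex partition argument of Knill, Laflamme and Viola \cite{klv} applies.
In our setting that argument again gives the cost $n$.
To go further we use positive quadrature on the unit circle \cite{clark,peherstorfer}.
The squared logarithm has the same origin as the root-exponential rate in Newman's rational approximation of $|x|$ \cite{newman}.
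Our lower bound uses his integral inequality, and our construction uses the tapered exponential clustering discussed in \cite{tnw}.

Our third contribution, Theorem~\ref{thm:low}, gives the exact cost for the orders most used in practice.
We have $\nu_1=1$ and $\nu_2=2$, but $\nu_3=\pi/\arccos(1/3)=2.552\ldots$, so a gain occurs already for the model associated with the Hadamard variance.
The attainability of this value rests on a theorem of Li and Sze \cite{lisze}.

Section~\ref{sec:model} describes the clock model.
Section~\ref{sec:bank} formulates aggregation with several weight sets and proves Theorem~\ref{thm:rigid}.
Section~\ref{sec:cost} analyzes $\nu_n$ and ends with the low-order examples.
Section~\ref{sec:conc} summarizes the results and the questions left open.

\medskip
\noindent\textbf{Notation}~
We write $\ii$ for the imaginary unit, $A^{\sf T}$ and $A^*$ for the transpose and the conjugate transpose, and $\log^+x:=\max\{\log x,0\}$, with natural logarithms.
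On the unit circle we put $z=e^{\ii\theta}$, and $\mean{f}$ is the mean of $f$ over $\theta\in[0,2\pi]$.
The space of real polynomials in $\cos\theta$ of degree less than $n$ is $\cP_n$.
A Blaschke product is a unimodular constant times a finite product of factors
\[
b_a(z):=\frac{z-a}{1-\bar az},\qquad |a|<1.
\]
Its phase is a continuous argument along the circle, and each factor adds $(1-|a|^2)/|z-a|^2$ to the derivative of the phase.
The product is called \emph{real} if the constant is one and the zeros, with multiplicity, are invariant under conjugation.
Its phase is then chosen to be odd.
The letter $C$ denotes a positive absolute constant that may change from line to line.

\section{Description of the Clock Model}\label{sec:model}

\subsection{Continuous-Time Model}

As in \cite{zucca,ishizaki}, the reading deviation of a clock of order $n$ is
\begin{equation}\label{eq:model}
y(t)=\sum_{m=1}^n\frac{c_mt^{m-1}}{(m-1)!}+\sum_{m=1}^nq_my_m(t),
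\qquad
y_m(t):=\int_0^t\frac{(t-s)^{m-1}}{(m-1)!}\,dw_m(s),
\end{equation}
where $w_1,\ldots,w_n$ are independent standard Wiener processes.
The parameters are the initial values $c_m\in\mathbb R$ and the noise variances $q_m^2>0$.

\subsection{Discrete-Time Model}

Fix a sampling period $\tau>0$, let $\triangle_\tau y(t):=y(t+\tau)-y(t)$, and put
\[
y[j]:=y(j\tau),\qquad d[j]:=\triangle_\tau^ny(j\tau),\qquad j=0,1,\ldots.
\]
The $n$th order Allan variance $\sigma_n^2(\tau)$ of \cite{ishizaki} is $\mathbb E[d[0]^2]$ times a factor depending only on $n$ and $\tau$.
We need two elementary facts, the first of which is essentially contained in \cite{ishizaki}.

\begin{lemma}\label{lem:model}
The model \eqref{eq:model} has the following properties.
\begin{itemize}
\item[(i)] If a real polynomial $\sum_la_lz^l$ is not divisible by $(z-1)^n$, then the variance of $\sum_la_ly[j+l]$ tends to infinity with $j$.
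\item[(ii)] The process $d$ is centered, stationary and Gaussian, with
\[
\mathbb E\bigl[d[j]d[j+l]\bigr]=\mean{f_qz^l},\qquad f_q:=\sum_{m=1}^nq_m^2f_m,
\]
where $f_1,\ldots,f_n$ are nonnegative, do not depend on the parameters, and form a basis of $\cP_n$.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
In (i), the increments of $w_n$ on $[0,j\tau]$ contribute $q_n^2\int_0^{j\tau}P(s)^2ds$ to the variance, where $P(s):=\sum_la_l(s+l\tau)^{n-1}/(n-1)!$.
This tends to infinity unless $P=0$.
The latter means that $\sum_la_ll^m=0$ for $0\leq m<n$, which is the stated divisibility.

For (ii), let $\chi_m$ be the $m$-fold convolution of the indicator of $[0,\tau]$.
Then $\triangle_\tau^my_m(t)=\int\chi_m(s-t)\,dw_m(s)$.
The samples of this process are stationary, have positive variance and nonnegative covariances, and are uncorrelated at lags $m$ and larger.
Their spectral density $g_m$ therefore belongs to $\cP_m$ and satisfies $g_m(0)>0$.
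The remaining differences give $f_m=(2-2\cos\theta)^{n-m}g_m\in\cP_n$.
These $n$ functions vanish to distinct orders at $\theta=0$, so they form a basis.
\end{IEEEproof}

\section{Stationarizing Operation with Several Weight Sets}\label{sec:bank}

\subsection{Formulation}

We represent $k$ weight sets by nonzero real polynomials $\alpha_l(z)=\sum_j\alpha_{l,j}z^j$, and apply all of them every $N$ sampling intervals:
\begin{equation}\label{eq:Y}
Y_l[K]:=\sum_j\alpha_{l,j}\,y[NK+j],\qquad l=1,\ldots,k,\quad K=0,1,\ldots.
\end{equation}

\begin{definition}
The weight sets form an \emph{IID bank} with stride $N$ if, for all initial values and all noise variances, the variables $Y_l[K]$ in \eqref{eq:Y} are mutually independent and have a common distribution.
This distribution may depend on the parameters.
The \emph{cost} of the bank is $N/k$.
The bank is \emph{non-overlapping} if every $\alpha_l$ has degree at most $N$.
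\end{definition}

The setting of \cite{ishizaki} is the non-overlapping case with $k=1$, where the IID property does not depend on the noise variances.
For general $k$ it matters that they are unknown.
Otherwise one could whiten long blocks of $d$ with their covariance matrix, at a cost arbitrarily close to one.

By Lemma~\ref{lem:model}(i), every IID bank has the form $\alpha_l=(z-1)^n\beta_l$.
The outputs are then centered Gaussian variables, and the covariance of $Y_l[K]$ and $Y_{l'}[K']$ is $\mean{f_q\beta_l\bar\beta_{l'}z^{N(K-K')}}$.
By Lemma~\ref{lem:model}(ii), the functions $f_q$ fill an open subset of $\cP_n$.
Hence, up to a common scale factor, the IID banks are characterized by
\begin{equation}\label{eq:iid}
\mean{f\beta_l\bar\beta_{l'}z^{NK}}=\cL(f)\,\delta_{ll'}\delta_{K0},
\qquad f\in\cP_n,\quad K\in\mathbb Z,
\end{equation}
for some real linear functional $\cL$ with $\cL(1)=1$.
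The common variance is $\sum_m\cL(f_m)q_m^2$, and all its coefficients $\cL(f_m)=\mean{f_m|\beta_1|^2}$ are positive.

\subsection{Analysis}

We begin with the restrictions under which the $n$th order difference remains optimal.

\begin{theorem}\label{thm:rigid}
Consider an IID bank for \eqref{eq:model}, possibly overlapping, with $k$ weight sets and stride $N$.
\begin{itemize}
\item[(i)] If $k=1$, then $N\geq n$. If moreover $N=n$, then $\alpha_1$ is a constant multiple of $z^m(z-1)^n$ for some $m\geq0$.
\item[(ii)] If the common variance is proportional to $\sigma_n^2(\tau)$, with a factor independent of the noise variances, then $N\geq nk$.
\end{itemize}
\end{theorem}

\begin{IEEEproof}
For (i), let $D$ be the exact degree of the trigonometric polynomial $|\beta_1|^2$.
Then $\cos(j\theta)|\beta_1|^2$ has exact degree $D+j$.
By \eqref{eq:iid}, none of $D,D+1,\ldots,D+n-1$ is a positive multiple of $N$.
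If $D\geq1$, this forces $N>n$.
If $D=0$, it forces $N\geq n$, and $\beta_1$ is a monomial.

In (ii), the assumption means that $\cL(f)=\mean f$.
Let $D$ now be the largest degree of the $\beta_l$.
The polynomials $z^{Nj}\beta_l$ with $0\leq j<K$ span a complex space $\mathcal B$ of dimension $kK$.
Its elements have degree at most $NK+D$ and satisfy $\mean{f|\beta|^2}=\mean f\mean{|\beta|^2}$ for $f\in\cP_n$.
Letting $K\to\infty$ in $kK\leq NK+D+1$ settles the case $n=1$.

For $n\geq2$ we use the extremal polynomial appearing in \cite{babenko},
\[
f(\theta):=\frac{1+\cos n\theta}{\cos\theta-\cos(\pi/n)}\in\cP_n.
\]
It vanishes at the $n$ equally spaced points $(2j+1)\pi/n$, so $\mean f=0$.
At all other points outside the arc $|\theta|<\pi/n$ it is negative.
Suppose that $N<nk$, and take $K$ so large that $G:=nkK>NK+D+n$.
Exactly $kK-1$ of the $G$ points $\pi/n+2\pi j/G$ lie in this arc, and some nonzero $\beta\in\mathcal B$ vanishes at all of them.
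Since $f|\beta|^2$ has degree less than $G$, its average over the $G$ points equals its mean, which is zero.
No term of this average is positive.
Thus $\beta$ has at least $G-n>NK+D$ zeros, a contradiction.
\end{IEEEproof}
\medskip

By Theorem~\ref{thm:rigid}, a cost below $n$ requires several weight sets, and the output variance must be a different positive combination of the noise variances.
We next determine how much can be gained in this way.

\section{Least Sampling Cost}\label{sec:cost}

\subsection{Definition}

\begin{definition}
The \emph{least sampling cost} $\nu_n$ is the infimum of $N/k$ over all IID banks for the model \eqref{eq:model} of order $n$.
\end{definition}

It is convenient to express $\nu_n$ in the frequency domain.
For a positive integer $T$, consider the grid $\omega_j:=\pi(j-\frac12)/T$, $j=1,\ldots,T$.
A \emph{$(T,k)$-rule} is a family $v_1,\ldots,v_T\in\mathbb C^k$ such that
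\begin{equation}\label{eq:rule}
\sum_{j=1}^Tf(\omega_j)v_jv_j^*=\cL(f)I,\qquad f\in\cP_n,
\end{equation}
for some functional $\cL$ with $\cL(1)=1$.
Equivalently, taking $\xi_j=v_j^*v$ with $v\in\mathbb C^k$, a rule is given by a $k$-dimensional subspace of $\mathbb C^T$ on which
\begin{equation}\label{eq:subspace}
\sum_{j=1}^Tf(\omega_j)|\xi_j|^2=\cL(f)\|\xi\|^2,\qquad f\in\cP_n.
\end{equation}
Let $k_n(T)$ be the largest $k$ for which a $(T,k)$-rule exists.

\begin{lemma}\label{lem:rule}
We have $T/k_n(T)\to\nu_n$ as $T\to\infty$.
Moreover, $\nu_n$ is also the infimum of the costs of non-overlapping IID banks.
\end{lemma}

\begin{IEEEproof}
For a complex polynomial $\beta=\sum_{m=0}^{T-1}a_mz^m$, put
$\hat\beta(\theta):=\sqrt{2/T}\sum_ma_m\cos((m+\frac12)\theta)$.
The map $\beta\mapsto(\hat\beta(\omega_j))_j$ is the discrete cosine transform of type IV, and is unitary.
Call $\beta$ \emph{interior} if its first $n$ and last $n$ coefficients vanish.
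In that case, for $f\in\cP_n$, the product $f\beta$ is again a polynomial in $z$ of degree less than $T$, and $\widehat{f\beta}=f\hat\beta$.
Therefore
\[
\mean{f|\beta|^2}=\sum_jf(\omega_j)|\hat\beta(\omega_j)|^2.
\]
For a fixed IID bank, $kT/N-O(1)$ of the polynomials $z^{NK}\beta_l$ are interior.
By \eqref{eq:iid}, their transforms are orthonormal and span a subspace satisfying \eqref{eq:subspace}.
Hence $\liminf k_n(T)/T\geq1/\nu_n$.

Conversely, a subspace of dimension $k>2n$ satisfying \eqref{eq:subspace} contains the transforms of $k-2n$ orthonormal interior polynomials.
Write them as $\beta_l+\ii\gamma_l$, where $\beta_l$ and $\gamma_l$ have real coefficients.
The form $\mean{f\beta\bar\gamma}$ is real and symmetric on real polynomials, and it vanishes if their sets of exponents are at distance at least $n$.
By polarization, the $2(k-2n)$ polynomials
\[
\beta_l+z^T\gamma_l,\qquad -\gamma_l+z^T\beta_l
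\]
therefore satisfy \eqref{eq:iid} with $N=2T$.
Their degrees are less than $2T-n$, so they define a non-overlapping bank of cost $T/(k-2n)$.
Both assertions follow.
\end{IEEEproof}

\subsection{Lower Bound}

From now on, we write $L:=\log n$.

\begin{lemma}\label{lem:lower}
For all sufficiently large $n$,
\[
\nu_n\geq\frac n2+\frac{L^2}{2\pi^2}-CL\log L.
\]
\end{lemma}

\begin{IEEEproof}
Take a $(T,k)$-rule with $k\geq n\geq2$, and put $E:=2T/k-n$.
By Lemma~\ref{lem:rule}, it suffices to prove $E\geq L^2/\pi^2-CL\log L$.

We first separate the scalar part of the rule.
Define
\[
F(z):=\sum_{j=1}^T\frac{1-z^2}{1-2z\cos\omega_j+z^2}\,v_jv_j^*
=I+2\sum_{m\geq1}z^m\sum_{j=1}^T\cos(m\omega_j)v_jv_j^*.
\]
The matrix $F+F^*$ is positive definite in the open disk and vanishes on the circle away from the poles.
Hence $S_0:=z^{-1}(F-I)(F+I)^{-1}$ is a rational inner function, meaning that it is analytic on the closed disk and unitary on the circle.
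It is Hermitian on $(-1,1)$, and its first $n-1$ Taylor coefficients are real multiples of $I$ by \eqref{eq:rule}.
Starting from $R_0:=z$, apply Schur's algorithm for $m=0,\ldots,n-2$:
\[
a_mI:=S_m(0),\qquad S_{m+1}:=z^{-1}(S_m-a_mI)(I-a_mS_m)^{-1},\qquad R_{m+1}:=z\,b_{a_m}(R_m).
\]
Here $|a_m|<1$.
Otherwise $S_m\equiv a_mI$ by the maximum principle, and $F$ would be scalar, whereas it has a residue of rank one.
Each step preserves the inner and Hermitian properties and uses up one scalar Taylor coefficient.
Thus $S:=S_{n-1}$ is inner and is Hermitian on $(-1,1)$, while $R:=R_{n-1}$ is a Blaschke product of degree $n$ with $R(0)=0$.
Direct calculation gives
\[
I-R_0S_0=2(F+I)^{-1},\qquad
(I-R_mS_m)(I+a_mzS_{m+1})=(1-a_mR_m)(I-R_{m+1}S_{m+1}).
\]
The residues of $F$ have rank one, so $\det(F+I)$ has only simple poles.
Consequently, the zeros of $\det(I-RS)$ on the circle are simple and lie among the $2T$ equally spaced points $e^{\pm\ii\omega_j}$.

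Next, we locate these zeros.
Let $\psi$ be the phase of $R$.
An analytic family of unitary matrices on the real line has analytic eigenvalues and eigenvectors \cite[Ch.~II]{kato}.
Write the eigenvalues of $S(e^{\ii\theta})$ as $e^{\ii\phi_l(\theta)}$, $l=1,\ldots,k$, with real analytic $\phi_l$.
For the corresponding unit eigenvector $v$, we have $\phi_l'=v^*zS^*S'v$.
This is half the outward radial derivative of $\|Sv\|^2$ with $v$ fixed, and it is nonnegative because $\|S\|\leq1$ in the disk.
The increments of the $\phi_l$ on $[0,2\pi]$ sum to $2\pi D$, where $D$ is the degree of the Blaschke product $\det S$.
By the preceding paragraph, the sets
\[
\mathcal Z_l:=\{\theta\in[0,2\pi):\psi(\theta)+\phi_l(\theta)\in2\pi\mathbb Z\}
\]
are disjoint subsets of the $2T$-point grid.
Together they have at least $nk+D-k$ elements, so
\begin{equation}\label{eq:deg}
D\leq(E+1)k.
\end{equation}
Divide $[0,2\pi)$ into half-open intervals $I_1,\ldots,I_n$ on each of which $\psi$ increases by $2\pi$, and choose $\theta_{ml}\in I_m\cap\mathcal Z_l$.
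These are $nk$ distinct grid points.
It follows that $E\geq0$ and $|I_m|\geq\pi(k-1)/T$, whence
\begin{equation}\label{eq:arcs}
\sum_{m=1}^n\left|\frac{|I_m|}{2\pi}-\frac k{2T}\right|
\leq1-\frac{nk}{2T}+\frac nT\leq\frac{E+2}n.
\end{equation}

We now show that $S$ is small on the real diameter.
Fix $x\in(-1,1)$.
The function $g(\theta):=(1-|x|)/(1-xe^{-\ii\theta})$ is bounded by one and has total variation at most $\pi$.
Consider
\[
\Xi:=\frac1{2T}\sum_{m,l}g(\theta_{ml})e^{-2\ii\psi(\theta_{ml})}
=\frac1{2T}\sum_{m,l}g(\theta_{ml})e^{2\ii\phi_l(\theta_{ml})}.
\]
The function $ge^{-2\ii\psi}$ has mean zero, because its conjugate is analytic in the disk and vanishes at the origin.
Its variation is at most $\pi+4\pi n$, so its average over the full grid has modulus at most $(\pi+4\pi n)/(2T)\leq C/n$.
The first sum omits $Ek$ grid points, and therefore $|\Xi|\leq C(E+1)/n$.

In the second sum, replace each term by the average of $ge^{2\ii\phi_l}$ over $I_m$.
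Summing variations and using \eqref{eq:deg}, we see that $\Xi$ changes by at most $(\pi k+4\pi D)/(2T)\leq C(E+1)/n$.
By \eqref{eq:arcs}, the resulting expression is within $(E+2)/n$ of
\[
\frac1k\mean{g\tr S^2}=\frac{1-|x|}k\tr S(x)^2,
\]
where the equality is Cauchy's formula.
Since $S(x)$ is Hermitian, the arithmetic--geometric mean inequality yields
\begin{equation}\label{eq:small}
|\det S(x)|^{2/k}\leq\frac1k\tr S(x)^2\leq\frac1{A(1-|x|)},\qquad A:=\frac n{C(E+1)}.
\end{equation}

Finally, we apply Newman's inequality \cite{newman} in the form
\[
\int_{-1}^1\log\frac1{|b_a(x)|}\,\frac{dx}{1-x^2}\leq\frac{\pi^2}4.
\]
To verify it, move $a$ to the imaginary axis by a real automorphism of the disk, which preserves $dx/(1-x^2)$.
Then $|b_a(x)|\geq|x|$, and the integral for $a=0$ equals $\pi^2/4$.
We may assume $E+1\leq L^2$, since otherwise there is nothing to prove.
Then $\log A\geq L-2\log L-C>0$.
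Using \eqref{eq:small} and $|\det S|\leq1$, we obtain
\[
\frac{2D}k\cdot\frac{\pi^2}4\geq\int_{-1}^1\frac{\log^+\bigl(A(1-|x|)\bigr)}{2(1-|x|)}\,dx=\frac{(\log A)^2}2.
\]
Together with \eqref{eq:deg}, this gives $E+1\geq(\log A)^2/\pi^2$, as required.
\end{IEEEproof}

\subsection{Asymptotic Expression}

To attain the lower bound, we construct scalar quadrature formulas that share their first $n$ moments and whose nodes move quickly through disjoint intervals.
The next lemma turns such a family into exact IID banks.

\begin{lemma}\label{lem:sweep}
Let $R$ be a real Blaschke product of degree at least $n$, with phase $\psi$.
Let $S_u$, $u\in[0,1]$, be real Blaschke products of fixed degree, with phases $\phi_u$ and with real zeros depending smoothly on $u$.
Suppose that $RS_u$ has even degree, and put $\Psi_u:=\psi+\phi_u$.
Suppose also that $\phi_1-\phi_0<2\pi$ on $(0,\pi)$ and that, for some $\nu>0$,
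\begin{equation}\label{eq:speed}
\pi\,\partial_\theta\Psi_u(\theta)\leq\nu\,\partial_u\Psi_u(\theta)
\quad\text{whenever }\theta\in(0,\pi)\text{ and }e^{\ii\Psi_u(\theta)}=-1.
\end{equation}
Then $\nu_n\leq\nu$.
\end{lemma}

\begin{IEEEproof}
Let $2p\geq n$ be the degree of $RS_u$, and define $\theta_l(u)\in(0,\pi)$ by $\Psi_u(\theta_l(u))=(2l-1)\pi$ for $l=1,\ldots,p$.
By \eqref{eq:speed}, $\theta_l'\leq-\pi/\nu$.
Since $\Psi_1(\theta_l(0))<(2l+1)\pi$, we have $\theta_l(0)<\theta_{l+1}(1)$ for $l<p$.
Thus the ranges of the $\theta_l$ are disjoint.

We first attach weights to these nodes, as in \cite{clark,peherstorfer}.
Let $h(z):=\prod_a(1-\bar az)$, where the product runs over the $M\geq n$ zeros of $R$.
For $f\in\cP_n$, the function $f|h|^{-2}R=z^Mf/h^2$ extends analytically to the disk and vanishes at the origin.
Hence $\mean{f|h|^{-2}(RS_u)^j}=0$ for $j\geq1$, and by conjugation for $j\leq-1$.
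Expanding the Poisson kernel gives
\[
\mean{\frac f{|h|^2}\,\frac{1-\varrho^2}{|1+\varrho RS_u|^2}}=\mean{\frac f{|h|^2}},\qquad0<\varrho<1.
\]
As $\varrho\to1$, the left side tends to the sum of $2f/(|h|^2\partial_\theta\Psi_u)$ over the nodes $\theta_l(u)$.
After normalization, we obtain smooth positive weights $\mu_l(u)$ and a functional $\cL$, independent of $u$, with $\cL(1)=1$ and
\begin{equation}\label{eq:quad}
\sum_{l=1}^p\mu_l(u)f(\theta_l(u))=\cL(f),\qquad f\in\cP_n.
\end{equation}

Next, we move the nodes to the grid without losing exactness.
Fix an integer $r\geq1$ and $\epsilon\in(0,\frac12)$, and put $\eta:=\nu/((1-2\epsilon)T)$.
The interval $[0,1]$ contains $\lfloor1/((r+1)\eta)\rfloor$ consecutive intervals of the form $[u,u+(r+1)\eta]$.
In each of them, the speed bound allows us to choose
\[
x_{lj}\in[j+\epsilon,j+1-\epsilon],\qquad l=1,\ldots,p,\quad j=0,\ldots,r,
\]
so that $\theta_l(u+\eta x_{lj})$ is one of $\omega_1,\ldots,\omega_T$.
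All grid points chosen in this way are distinct.
Put $X_l:=\diag(x_{l0},\ldots,x_{lr})$ and $g_l:=f\circ\theta_l$.
We seek real $(r+1)\times r$ matrices $V_l$ with $V_l^{\sf T}V_l=I$, and real symmetric $r\times r$ matrices $W_l$, such that
\begin{equation}\label{eq:group}
\sum_lZ_lV_l^{\sf T}g_l(uI+\eta X_l)V_lZ_l=\cL(f)I,\qquad f\in\cP_n,
\end{equation}
where $Z_l:=(\mu_l(u)I+\eta W_l)^{1/2}$.
By \eqref{eq:quad}, this is equivalent to
\[
\sum_l\left[g_l(u)W_l+Z_lV_l^{\sf T}\frac{g_l(uI+\eta X_l)-g_l(u)I}\eta V_lZ_l\right]=0.
\]
This system extends smoothly to $\eta=0$, where it becomes
\begin{equation}\label{eq:limit}
\sum_l\left[g_l(u)W_l+\mu_l(u)g_l'(u)V_l^{\sf T}X_lV_l\right]=0.
\end{equation}

We claim that \eqref{eq:limit} has a solution at which the derivative with respect to $(V_l,W_l)_l$ is surjective.
Let $J:=\diag(1,\ldots,r)$, whose entries strictly interlace those of $X_l$.
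We use the converse of the interlacing theorem \cite{fanpall}.
If $\chi$ is the characteristic polynomial of $X_l$, the numbers $\gamma_j^2:=-\chi(j)/\prod_{j'\neq j}(j-j')$, with $1\leq j,j'\leq r$, are positive, and
\[
\begin{bmatrix}J&\gamma\\ \gamma^{\sf T}&\tr X_l-\tr J\end{bmatrix}
\]
has characteristic polynomial $\chi$.
It therefore equals $[V_l\ \xi]^{\sf T}X_l[V_l\ \xi]$ for an orthogonal matrix $[V_l\ \xi]$.
With these $V_l$ and with $W_l:=\mu_l'(u)J$, equation \eqref{eq:limit} is the derivative of \eqref{eq:quad} multiplied by $J$, so it holds.

For a skew-symmetric matrix $\Omega$ and a vector $a\in\mathbb R^r$, the tangent variation $V_l\Omega+\xi a^{\sf T}$ of $V_l$ changes $V_l^{\sf T}X_lV_l$ at the rate
\[
J\Omega-\Omega J+\gamma a^{\sf T}+a\gamma^{\sf T}.
\]
Every symmetric matrix arises in this way: $a$ sets the diagonal, and $\Omega$ then sets the other entries.
Moreover, the functionals $f\mapsto f(\theta_l)$ and $f\mapsto f'(\theta_l)$ span the dual of $\cP_n$, because a nonzero polynomial of degree less than $2p$ cannot have $p$ double zeros.
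Since $\mu_l\theta_l'\neq0$, the claim follows.

For fixed $r$ and $\epsilon$, the parameters $(u,X_1,\ldots,X_p)$ range over a compact set.
The implicit function theorem therefore shows that \eqref{eq:group} is solvable for all these parameters once $\eta$ is small enough.
Assign the rows of $V_lZ_l$ to the chosen grid points, using a separate block of $r$ coordinates for each interval, and assign zero to unused grid points.
This gives a rule with $k=r\lfloor1/((r+1)\eta)\rfloor$.
By Lemma~\ref{lem:rule}, $\nu_n\leq(1+1/r)\nu/(1-2\epsilon)$.
Now let $r\to\infty$ and $\epsilon\to0$.
\end{IEEEproof}
\medskip

It remains to design the two factors.
We want the phase of $S_u$ to advance at a rate close to $2\pi$ in $u$, down to a very small distance from $\theta=0$ and $\theta=\pi$.
Below, $\theta\in(0,\pi)$ and $\sigma:=\sin\theta$.

\begin{lemma}\label{lem:moving}
There is an absolute constant $C_1\geq1$ with the following property.
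For every sufficiently large $\Lambda$, there are real Blaschke products $S_u$, $u\in[0,1]$, of fixed even degree and with real zeros depending smoothly on $u$, such that $\phi_1-\phi_0<2\pi$ on $(0,\pi)$ and, with $\xi:=e^\Lambda\sigma$,
\begin{align}
\frac{\partial_u\phi_u}{2\pi}&\geq\max\left\{1-\frac{C_1}\xi,\ \frac{\min\{1,\xi\}}{C_1}\right\},\label{eq:du}\\
\sigma\,\partial_\theta\phi_u&\leq\min\left\{\frac{\log^+\xi}\pi+C_1,\ C_1\xi\right\}.\label{eq:dtheta}
\end{align}
\end{lemma}

\begin{IEEEproof}
Define
\[
\rho(t):=\frac{\Lambda+\kappa-\sqrt{t^2+16}}{\pi^2},\qquad v(t):=\int_{-\Lambda}^t\rho(t')\,dt',
\]
where $\kappa\in[18,28]$ is chosen so that $v(\Lambda)=D+2$ for an even integer $D$.
On the rectangle $|\re t|\leq\Lambda$, $|\im t|\leq\pi$, the function $\rho$ is analytic, $|\rho'|\leq C$, and $|\sqrt{t^2+16}|\leq|\re t|+8$.
Hence, on this rectangle,
\begin{equation}\label{eq:rho}
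\re\rho(t)\geq\frac{\Lambda-|\re t|}{\pi^2}+1,
\qquad\text{and}\qquad
\rho(t)\leq\frac{\Lambda-|t|}{\pi^2}+3\quad\text{for real }t.
\end{equation}
For $j=1,\ldots,D$, define $t_j\in(-\Lambda,\Lambda)$ by $v(t_j)=j-\frac12+2u$, and let $S_u$ have the zeros $\tanh(t_j/2)$.
Put $s:=\log\cot(\theta/2)$, so that $\sigma=\sech s$ and $\xi/2\leq e^{\Lambda-|s|}\leq\xi$.
Then $\phi_u=\sum_j2\arctan e^{t_j-s}$, and
\[
\sigma\,\partial_\theta\phi_u=\sum_j\sech(t_j-s),\qquad
\frac{\partial_u\phi_u}2=Q:=\sum_j\frac{\sech(t_j-s)}{\rho(t_j)}.
\]
Passing from $u=0$ to $u=1$ removes two positive terms of $\phi_u$ and adds two terms smaller than $\pi$.
This proves $\phi_1-\phi_0<2\pi$.

The sum of a nonnegative unimodal function over the points of a translate of $\mathbb Z$ in an interval differs from its integral by at most its maximum, as one sees by considering superlevel sets.
Applying this in the variable $v$, and using $\Lambda-|t|\leq\log^+\xi+|t-s|$ in \eqref{eq:rho}, we get
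\[
\sum_j\sech(t_j-s)\leq1+\int_{-\Lambda}^\Lambda\sech(t-s)\rho(t)\,dt\leq\frac{\log^+\xi}\pi+C.
\]
At most $C(m+1)$ of the numbers $\Lambda-|t_j|$ lie in $[m,m+1]$.
The same sum is therefore at most $2e^{-|s|}\sum_je^{|t_j|}\leq C\xi$.
This proves \eqref{eq:dtheta}.

To estimate $Q$, first let $|s|\leq\Lambda-3$.
Define $t_\pm\in[-\Lambda,\Lambda]$ by $v(t_-)=2u$ and $v(t_+)=D+2u$, so that $|t_\pm\mp\Lambda|\leq2$.
The function $H(t):=\exp(2\pi\ii(v(t)-2u))$ equals $1$ at $t_\pm$ and $-1$ at the $t_j$.
By \eqref{eq:rho},
\begin{equation}\label{eq:H}
|H(x+\ii y)|\leq\exp\left(-\frac{2y}\pi(\Lambda-|x|)-2\pi y\right),\qquad|x|\leq\Lambda,\quad0\leq y\leq\pi.
\end{equation}
The residue theorem for $\sech(t-s)/(1+H(t))$, together with reflection in the real axis, gives
\[
Q=\int_{t_-}^{t_+}\sech(t-s)\,dt-2\re\int_\Gamma\sech(t-s)\frac{H(t)}{1+H(t)}\,dt,
\]
where $\Gamma$ runs from $t_-$ to $t_+$ just above the real axis.
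The first integral is $\pi+O(e^{|s|-\Lambda})$.

Deform $\Gamma$ to the other three sides of the rectangle of height $\pi$ over $[t_-,t_+]$.
The only pole crossed is $s+\ii\pi/2$, and by \eqref{eq:H} it contributes $O(e^{|s|-\Lambda})$.
The upper side contributes at most
\[
C\int_{-\Lambda}^\Lambda e^{|s|-|x|}e^{2(|x|-\Lambda)}\,dx\leq Ce^{|s|-\Lambda}.
\]
On the vertical sides $|\rho|\leq C$, so $H$ is close to $1$ near the real axis.
Combined with \eqref{eq:H}, this shows that $|1+H|\geq1/C$ on these sides.
There we also have $|H|\leq1$ and $|\sech(t-s)|\leq Ce^{|s|-\Lambda}$.
Consequently $Q\geq\pi-C/\xi$.
For $|s|>\Lambda-3$, the same inequality holds after enlarging $C$, because $Q>0$.

In particular, $Q\geq\pi/2$ when $\xi$ exceeds an absolute constant.
Otherwise $|s|\geq\Lambda-C$.
Since $t_1$ and $t_D$ are within distance $3$ of $-\Lambda$ and $\Lambda$, one of their two terms in $Q$ is then at least $\xi/C$.
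This proves \eqref{eq:du}.
\end{IEEEproof}
\medskip

The phase derivative of $R$ must leave room for the term bounded in \eqref{eq:dtheta}.
It must also be small near $0$ and $\pi$, where \eqref{eq:du} is weak.
Both requirements can be met by deleting zeros from regular polygons.

\begin{lemma}\label{lem:fixed}
For every $\epsilon>0$ there is a constant $B$ such that, for all sufficiently large $n$ and $\sigma_0:=BL(\log L)/n$, some real Blaschke product $R$ of even degree at least $n$ has a phase satisfying
\begin{align}
\psi'(\theta)&\leq\epsilon n&&\text{if }\sigma\leq\sigma_0,\label{eq:hole}\\
\psi'(\theta)&\leq M_0-\frac1\sigma\left(\frac{\log(n\sigma)}\pi+\log L\right)&&\text{if }\sigma\geq\sigma_0.\label{eq:bulk}
\end{align}
Here $M_0=n+L^2/\pi^2+O(L\log L)$, with an implied constant depending only on $\epsilon$.
\end{lemma}

\begin{IEEEproof}
We take $B$ large and then $n$ large in terms of $B$.
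Put $\Lambda_0:=\log(1/\sigma_0)$ and $\rho_0(t):=(\Lambda_0-t)/\pi^2+\log L$.
Let $r_1,\ldots,r_{D_0}$ be the points $r\in[0,\Lambda_0]$ at which $\int_0^r\rho_0$ is an integer.
Then
\[
D_0=\frac{L^2}{2\pi^2}+O(L\log L),\qquad\sum_{j=1}^{D_0}e^{r_j}\leq\frac{C\log L}{\sigma_0}.
\]
For $j\geq1$, define $\eta_j$ by $\sinh\eta_j=e^{-r_j}$, and let $m_j:=\lceil L/\eta_j\rceil$.
It follows that $\sum_{j\geq1}m_j\leq Cn/B$.
Define also
\[
m_0:=\lceil n/2\rceil+D_0+\lceil3n\sigma_0\rceil-\sum_{j\geq1}m_j,\qquad\eta_0:=L/m_0,
\]
so that $n/4\leq m_0\leq n$.
Let $R$ be the product of the factors
\[
b_a(z^2),\qquad a=\exp(-2\eta_j+2\pi\ii l/m_j),\qquad0\leq j\leq D_0,\quad l\bmod m_j,
\]
with the following omissions.
For $j\geq1$, omit $l=0$.
For $j=0$, omit every $l$ for which $\pi l/m_0$ is within $4\sigma_0$ of $\pi\mathbb Z$.
The number of the latter is at most $8\sigma_0m_0/\pi+1\leq3n\sigma_0$.
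Thus $R$ is real and has even degree at least $n$.

The factor with indices $(j,l)$ adds $P_{\eta_j}(\theta-\pi l/m_j)$ to $\psi'$, where
\[
P_\eta(\theta):=\frac{\sinh2\eta}{\sinh^2\eta+\sin^2\theta}=2\sum_{m\in\mathbb Z}e^{-2|m|\eta}e^{2\ii m\theta}.
\]
Summing the series over all $l$, including the omitted ones, gives
\begin{equation}\label{eq:polygon}
\sum_{l\bmod m_j}P_{\eta_j}(\theta-\pi l/m_j)\leq2m_j\coth(m_j\eta_j)\leq2m_j(1+3n^{-2}).
\end{equation}

Suppose that $\sigma\leq\sigma_0$, so that $\theta$ is within $2\sigma_0$ of $\pi\mathbb Z$.
By \eqref{eq:polygon}, the factors with $j\geq1$ contribute at most $Cn/B$.
For a retained factor with $j=0$, choose the representative $\gamma=\pi l/m_0$ with $4\sigma_0<|\gamma|\leq\pi/2$.
Then $|\sin(\theta-\gamma)|\geq|\gamma|/\pi$.
These factors contribute at most $C\eta_0\sum\gamma^{-2}\leq C\eta_0m_0/\sigma_0\leq Cn/B$.
This proves \eqref{eq:hole} for $B$ large enough.

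Suppose now that $\sigma\geq\sigma_0$, and put $r:=\log(1/\sigma)\in[0,\Lambda_0]$.
For $j\geq1$ we have $P_{\eta_j}(\theta)\geq\sigma^{-1}\sech(r_j-r)$.
Hence \eqref{eq:polygon} gives
\begin{equation}\label{eq:dips}
\psi'(\theta)\leq2\sum_{j\geq0}m_j+1-\frac1\sigma\sum_{j\geq1}\sech(r_j-r).
\end{equation}
Compare the last sum with its integral as in the preceding proof.
Extending the integral to negative $t$ adds at most $CL\sigma$, so
\begin{align*}
\sum_{j\geq1}\sech(r_j-r)
&\geq\int_{-\infty}^{\Lambda_0}\sech(t-r)\rho_0(t)\,dt-CL\sigma-1\\
&\geq\frac{\Lambda_0-r}\pi+\frac\pi2\log L-CL\sigma-1.
\end{align*}
In the second line, the integral of the linear part of $\rho_0$ was extended to $\mathbb R$, and that of the constant part was restricted to $t\leq r$.
Both changes decrease the value.
Finally, $\Lambda_0-r=\log(n\sigma)-\log(BL\log L)$ and $\pi/2-1/\pi>1$.
For large $n$, \eqref{eq:dips} therefore implies \eqref{eq:bulk} with
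\[
M_0:=2\sum_{j\geq0}m_j+1+CL=n+2D_0+O(L\log L),
\]
which has the asserted form.
\end{IEEEproof}
\medskip

Combining the two factors gives the main result.

\begin{theorem}\label{thm:main}
For the clock model \eqref{eq:model}, the least sampling cost satisfies
\[
\nu_n=\frac n2+\frac{(\log n)^2}{2\pi^2}+O(\log n\log\log n),\qquad n\to\infty.
\]
The same formula holds if only non-overlapping IID banks are allowed.
\end{theorem}

\begin{IEEEproof}
The lower bound is Lemma~\ref{lem:lower}, and the last assertion follows from Lemma~\ref{lem:rule}.
For the upper bound, put $\epsilon:=1/(2C_1^3)$.
Take $S_u$ from Lemma~\ref{lem:moving} with $e^\Lambda=\epsilon n$, and take $R$ from Lemma~\ref{lem:fixed}.
For large $n$ we have $n\leq M_0\leq2n$.
We verify \eqref{eq:speed} with $\nu=M_0/2$.

If $\sigma\geq\sigma_0$, then \eqref{eq:dtheta}, \eqref{eq:bulk} and \eqref{eq:du} give, for large $n$,
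\[
\partial_\theta\Psi_u\leq M_0-\frac{\log L-C_1}\sigma\leq M_0\left(1-\frac{C_1}{\epsilon n\sigma}\right)\leq\frac{M_0}{2\pi}\partial_u\Psi_u.
\]
On the two intervals where $\sigma\leq\sigma_0$, \eqref{eq:dtheta} and \eqref{eq:hole} give $\partial_\theta\Psi_u\leq2C_1\epsilon n$.
Both $\Psi_u(0)$ and $\Psi_u(\pi)$ are multiples of $2\pi$.
A point of these intervals with $e^{\ii\Psi_u}=-1$ is therefore at distance at least $\pi/(2C_1\epsilon n)$ from $0$ and $\pi$, and satisfies $\epsilon n\sigma\geq1/C_1$.
By \eqref{eq:du}, at such a point
\[
\partial_\theta\Psi_u\leq2C_1\epsilon n=\frac n{C_1^2}\leq\frac{M_0}{2\pi}\partial_u\Psi_u.
\]
Lemma~\ref{lem:sweep} now yields $\nu_n\leq M_0/2$.
\end{IEEEproof}
\medskip

The two terms in Theorem~\ref{thm:main} have different sources.
The first is the number of nodes that a quadrature formula of Gaussian type needs to match $n$ moments.
The second is the price of spreading the nodes of many such formulas evenly over the frequency axis, at all scales near its two ends.

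\subsection{Example}

For clocks of order at most three, the cost can be computed exactly.

\begin{theorem}\label{thm:low}
For the clock model \eqref{eq:model},
\[
\nu_1=1,\qquad\nu_2=2,\qquad\nu_3=\frac\pi{\arccos(1/3)}.
\]
Moreover, $\nu_n\leq\lceil n/3\rceil\nu_3$ for every $n$.
\end{theorem}

\begin{IEEEproof}
Write $x:=\cos\theta$ and $\theta_*:=\arccos(1/3)=2\arcsin(1/\sqrt3)$.
In a $(T,k)$-rule, $\cL(f)\geq0$ implies that $f(\omega_j)\geq0$ for at least $k$ indices.
Otherwise the subspace in \eqref{eq:subspace} would contain a nonzero vector vanishing at all those indices, which would give $\cL(f)<0$.

For $n=1$ we have $k\leq T$.
For $n=2$, the functions $\pm(x-\cL(x))$ give $2k\leq T+1$.
Lemma~\ref{lem:rule} and $\nu_n\leq n$ settle these two cases.
For $n=3$, the functions
\[
(x-1)(x+\tfrac13),\qquad(x+1)(x-\tfrac13),\qquad\tfrac23-2x^2
\]
sum to zero, so $\cL$ is nonnegative on one of them.
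Within $(0,\pi)$, each is nonnegative exactly on an interval of length $\theta_*$.
Hence $k_3(T)\leq\theta_*T/\pi+1$.

For the converse, we use \cite[Theorem~2.2]{lisze}: a complex square matrix $A$ compresses to zero on some $k$-dimensional subspace if and only if $e^{\ii t}A+e^{-\ii t}A^*$ has at least $k$ nonnegative eigenvalues for every real $t$.
Let $A$ be diagonal with entries $\cos\omega_j+\ii(\cos^2\omega_j-\frac13)$.
A subspace on which $A$ compresses to zero satisfies \eqref{eq:subspace} with $\cL(x)=0$ and $\cL(x^2)=\frac13$.

We check that each $ax+b(x^2-\frac13)$ is nonnegative on a subset of $(0,\pi)$ of length at least $\theta_*$.
This is clear if $b=0$.
Otherwise, by symmetry, we may take its roots to be $\lambda\geq1/\sqrt3$ and $-1/(3\lambda)$.
The set of $\theta$ for which $x$ lies between them has length
\[
\arcsin\min\{\lambda,1\}+\arcsin\frac1{3\lambda}.
\]
Since $t\mapsto\arcsin e^t$ is convex, this increases from $\theta_*$ to $\pi-\theta_*$ as $\lambda$ runs through $[1/\sqrt3,1]$.
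For $\lambda\geq1$ it decreases to $\pi/2$.
Thus this set and its complement both have length at least $\theta_*$.
Each consists of at most two intervals, so $k_3(T)\geq\theta_*T/\pi-2$.
This gives the value of $\nu_3$.

Finally, let $m:=\lceil n/3\rceil$, and let the $\beta_l$ satisfy \eqref{eq:iid} for order three with stride $N$.
Then the $\beta_l(z^m)$ satisfy \eqref{eq:iid} for order $n$ with stride $mN$.
Indeed, for $f=\cos j\theta$ with $0\leq j<n$, the left side vanishes unless $m$ divides $j$.
In that case it reduces to the condition for order three with frequency $j/m\leq2$.
\end{IEEEproof}
\medskip

For a third-order clock, the non-overlapping Hadamard differences give $1/3$ of an IID term per sampling interval.
The supremum over all banks is $\arccos(1/3)/\pi=0.3918\ldots$, which is about $17.5\%$ larger.
The last inequality of Theorem~\ref{thm:low} shows that $\nu_n<n$ for every $n\geq3$, except possibly for $n=4,5,7,10$.

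\section{Concluding Remarks}\label{sec:conc}

We have extended the threshold theorem of \cite{ishizaki} from one weight set to arbitrary finite banks of linear aggregations that are valid for all clock parameters.
The cost $n$ remains optimal for one weight set, and for outputs whose variance is proportional to the $n$th order Allan variance.
In general, the least cost is $n/2+(\log n)^2/(2\pi^2)$ up to an error of order $\log n\log\log n$, and we have found it exactly for $n\leq3$.

The exact value of $\nu_n$ for $n\geq4$ remains open.
Our banks approach the infimum as their stride grows, and we have not estimated the stride needed for a given accuracy at large $n$.
The results concern the number of exactly IID terms.
Comparing the resulting variance estimates with estimates based on correlated, overlapping differences is a separate problem.

\end{document}
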